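\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lead}{\textsc{leader}}
\newcommand{\id}{\mathrm{id}}

\title{Message Size and the Global Clock in Dynamic Leader Election}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short messages can be if a leader is to be maintained in a synchronous broadcast network under unbounded churn. An oblivious adversary replaces nodes and links, subject to known bounds $n$ on the number of nodes present and $D$ on the flooding time. For Las Vegas algorithms, which never err and terminate with probability $1$, the answer depends on whether the nodes share a clock. With a global clock one bit suffices, and for $D\ge2$ and $B\le\frac1{32}\log n$ the optimal high-probability termination time with $B$-bit messages is $\Theta(D\log^2 n/B)$. Without the clock, $\Omega(\min\{\log D,\sqrt n\})$ bits are necessary however long the algorithm may run, and $\log D+O(1)$ bits suffice. The threshold for solvability is thus $\Theta(\log D)$ whenever $2\le D\le2^{\sqrt n}$, and $O(\log n)$ bits are not enough when $D$ is superpolynomial in $n$. With $O(\log n+\log D)$ bits we obtain, without the clock, the $O(D\log n)$ time that Augustine, Kulkarni, Nakhe and Robinson achieve with it.
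\end{abstract}

\section{Introduction}

A network whose members keep changing must do more than elect a leader once. It must notice when the leader has gone, and it must tell every newcomer whether there is still a leader to follow. Chung, Robinson and Welch~\cite{CRW10,CRW11} formalized this task for networks in which nodes come and go freely, and in which the only guarantee is that a flooded message reaches, within $D$ rounds, every node that stays that long. They showed that deterministic algorithms take $\Theta(Dn)$ rounds. Augustine, Kulkarni, Nakhe and Robinson~\cite{AKNR13}, who call the task Dynamic Leader Election, reduced this to $O(D\log n)$ rounds against an oblivious adversary.

The algorithm of~\cite{AKNR13} uses messages of $O(\log n)$ bits and a global clock. The leader floods time-stamped heartbeats, and the other nodes discard a heartbeat once it is $D$ rounds old. In this work we ask how many bits the problem needs, and how much the clock contributes.

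In a network with a fixed set of nodes, a long message can usually be replaced by many short ones, so message size affects only the running time. Under churn this simulation breaks down. A message may be carried by a chain of nodes each of which is present for just two rounds. Such a node cannot assemble a long message. Without a clock, it cannot tell whether it is forwarding a fresh heartbeat or one that has been circulating since the leader left.

The obvious remedy is a hop counter, which costs $\log D$ bits. One might hope to do better with recycled sequence numbers. With $B$ bits there are $2^B$ labels, whereas the network holds at most $n$ stale ones. Moreover, the stale labels cannot be kept out of sight, since they too must be flooded to the leader. So when $2^B$ is much larger than $n$, it seems that the leader could prove its presence by using a label that is not in circulation. We show that no such scheme works: about $B^2$ well-chosen stale messages can hide everything that the leader will ever say.

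\subsection{Our Main Results}

All results concern Las Vegas algorithms, an oblivious adversary, and nodes that know $n$ and $D$ and have ids of $O(\log n)$ bits (cf.\ Section~\ref{sec:model}).

\begin{enumerate}
\item Without a global clock, there is no algorithm with $B$-bit messages if $n\ge60B^2$ and $D\ge90B\,2^{4B}$ (cf.\ Theorem~\ref{thm:size}). No bound on time or memory is assumed. Hence $\Omega(\min\{\log D,\sqrt n\})$ bits are necessary, which rules out $O(\log n)$ bits when $D=n^{\omega(1)}$.

\item Even with a global clock, termination with high probability takes $\Omega(D\log^2n/B)$ rounds if $D\ge2$ and $B\le\frac1{32}\log n$ (cf.\ Theorem~\ref{thm:time}). This exceeds the $\Omega(D\log n)$ bound of~\cite{AKNR13} by a factor of order $(\log n)/B$.

\item For every $b\ge1$ there is an algorithm that terminates in $O(D\log n\lceil(\log n)/b\rceil)$ rounds with high probability. It sends $b$ bits per round with a global clock, and $b+\lceil\log(D+1)\rceil+3$ bits without one (cf.\ Theorem~\ref{thm:upper}).
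\end{enumerate}

For $2\le D\le2^{\sqrt n}$, the clock therefore lowers the least workable message size from $\Theta(\log D)$ bits to one bit. The time bound in the second result is tight with a clock, and also without one once $B\ge2\log(D+1)+8$. We do not determine the threshold for larger $D$. Our lower bounds do not cover algorithms that may err with small probability in each election.

\subsection{Other Related Work}

The deterministic $O(Dn)$ algorithm of~\cite{CRW11} needs no synchronized clocks, while the faster algorithm of~\cite{AKNR13} assumes them. Our algorithm combines the two advantages. We know of no earlier lower bound on message size in this model.

Without churn, short messages go a long way. In static networks, constant-size messages give leader election in $O(D+\log n)$ rounds~\cite{CMRZ19}. One-bit messages also support global computation in anonymous dynamic networks on a fixed node set~\cite{BDV26}. For such networks, memory lower bounds are known for terminating broadcast~\cite{PD24} and for clock synchronization~\cite{CP24}. Our nodes have ids, coins and unbounded memory.

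Stale messages are a classical source of impossibility. Lynch, Mansour and Fekete~\cite{LMF88} and Wang and Zuck~\cite{WZ89} use them against protocols with bounded headers. Adler and Fich~\cite{AF99} bound the header size from below when intermediate nodes are memoryless, as our two-round nodes effectively are. Those channels may lose fresh packets or delay them without bound. Our adversary must deliver everything on time and can hold only $n$ messages.

The closest precedent for our first result is the lower bound of Israeli and Li~\cite{IL93} for bounded time-stamps, from which we take the idea of retaining labels so as to shrink the set of usable ones. Their labels are compared in pairs by a fixed tournament. Our nodes may combine and rewrite messages by arbitrary randomized rules. We handle this with a variant of Clarkson's sampling argument~\cite{Cla95,GW01}.

Our algorithm adapts known tools. These are the modular counters used for synchronization in dynamic networks~\cite{PCM23}, word-by-word maximum finding, and the marking rule from paging~\cite{FKLMSY91}. Marking takes the place of the seniority weights of~\cite{AKNR13}.

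Section~\ref{sec:model} gives the model. Sections~\ref{sec:size} and~\ref{sec:time} prove the lower bounds on message size and on time, and Section~\ref{sec:upper} presents the algorithm.

\section{Preliminaries}\label{sec:model}

\subsection{System Model}

We use the model of~\cite{AKNR13}, with the message size as a parameter and the clock optional. The adversary fixes in advance a sequence $\G=(G^1,G^2,\dots)$ of undirected graphs $G^r=(V^r,E^r)$ with $|V^r|\le n$. Each node is present during one interval of rounds, and $V^{[r,r']}$ is the set of nodes present throughout $[r,r']$. In each round, every present node first computes, flipping finitely many private coins. It then broadcasts a symbol from an alphabet $\Sigma$ of size $2^B$ and receives the multiset of its neighbors' symbols. Silence, if used, counts as a symbol. Logarithms are to base $2$, and $n\ge2$ and $D\ge1$.

A node $v\in V^r$ \emph{reaches} $w$ during $[r,r']$ if there are nodes $v=v_r,v_{r+1},\dots,v_{r'+1}=w$ such that $v_s$ and $v_{s+1}$ lie in $V^s$ and are equal or adjacent in $G^s$, for all $s\in[r,r']$. The sequence $\G$ is \emph{admissible} if, for all $r$, every $v\in V^r$ reaches every $w\in V^{[r,r+D]}$ during $[r,r+D]$. This is the bounded communication diameter of~\cite{AKNR13}. The graphs need not be connected, so $D$ is not bounded in terms of $n$.

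Ids come from $\{1,\dots,N\}$, where $n\le N\le n^{O(1)}$. Nodes present in the same round have distinct ids. Since executions are infinite, an id may be given out again after its owner has left. All nodes know $n$, $N$ and $D$.

With a \emph{global clock}, every node knows the current round number. Without one, rounds are still synchronous and a node can count them, but its initial state depends only on its id.

\subsection{Dynamic Leader Election}

Each node $u$ has a variable $\lead_u$, initially $\bot$, which it may update when it computes. A node is a \emph{leader} while this variable holds its own id. The requirements are as follows.
\begin{description}
\item[Agreement:] In each round, all present nodes whose variable is not $\bot$ hold the same id.
\item[Validity:] If a node writes an id other than its own in round $r$, then a node with that id was a leader in some round of $[r-D-1,r]$.
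\item[Stability:] A node gives up an id only after the leader with that id has left. In particular, a leader never resigns.
\item[Termination:] A node whose variable is $\bot$ eventually writes an id or leaves.
\end{description}
An algorithm is \emph{Las Vegas} if, on every admissible sequence, the first three conditions always hold and the last holds with probability $1$. It terminates in $T$ rounds \emph{with high probability} if, for every admissible sequence, every $r$ and every $u\in V^{[r,r+T]}$, the probability that $\lead_u=\bot$ throughout $[r,r+T]$ is $O(1/n)$.

\section{Lower Bound on Message Size}\label{sec:size}

Suppose that $\A$ is a Las Vegas algorithm with $B$-bit messages and no global clock, where $n\ge60B^2$ and $D\ge90B\,2^{4B}$. Put
\[
M=2^B,\qquad W=5M^3,\qquad Q=9BM\cdot W,
\]
so that $2Q\le D$. We will construct two finite executions that a newcomer cannot tell apart. The leader has left in one and is still present in the other. Every finite execution has positive probability, so during the construction we may choose the coins as well as the graphs. What results is an ordinary graph sequence, which an oblivious adversary can fix in advance.

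A \emph{relay} is a node that is present for exactly two rounds. Its neighbors in the first round are its \emph{inputs}. In the second round we call it a \emph{speaker}; what it hears then has no effect. We fix all coins of a relay when it enters. Since there is no clock, the symbols that a speaker may say depend only on its id and on what its inputs said.

A \emph{lane} is a sequence of relays, at most one entering per round. They use two ids reserved for the lane, according to the parity of the round in which they enter. A lane is \emph{continued} in a round if a relay enters it with the lane's speaker as its only input. It is \emph{stopped} if no relay enters it, and it is then idle until it is started again.

A continued lane stores a message, although the message may change at every hop. To describe what persists, form a digraph on $\Sigma\times\mathbb Z_2$. It has an arc from $(a,t)$ to $(a',t+1)$ if a relay of the lane that enters in a round of parity $t$ and hears only $a$ may say $a'$. Consider a strongly connected component that no arc leaves. Its period $p$ is even and at most $2M$, and it splits into cyclic classes $C_0,\dots,C_{p-1}$. A \emph{track} is a sequence $x(t)=C_{(t+c)\bmod p}$, $t\in\mathbb Z$, in which the parity coordinate of $x(t)$ is that of $t$. We regard $x(t)$ as a set of symbols. Distinct tracks of a lane have disjoint sets $x(0)$, so a lane has at most $M$ tracks. The lane is \emph{on} $x$ in round $t$ if its speaker says a symbol of $x(t)$.

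\begin{lemma}\label{lem:track}
A lane that is continued in every round has the following properties.
\begin{enumerate}
\item[(a)] Once on a track, it stays on that track, whatever the coins.
\item[(b)] From any symbol, suitable coins put it on some track within $2M$ rounds.
\item[(c)] If it is on $x$ in round $t$, and $t'\ge t+4M^2$, then suitable coins make it say any prescribed symbol of $x(t')$ in round $t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the definition, since every vertex has an outgoing arc. For (c), take a cycle of length $q\le2M$ through the current vertex. Walks to the prescribed vertex exist for all large lengths congruent to $t'-t$ modulo $p$. In particular, some such walk has length congruent to $t'-t$ modulo $q$. A shortest one never repeats a pair (vertex, length modulo $q$), so its length is below $2Mq\le4M^2$. Prefix it with copies of the cycle.
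\end{proof}

The next lemma lets the adversary compute with tracks. The outcome of an operation does not depend on when it is performed.

\begin{lemma}\label{lem:ops}
There is a track $e_i$ of each lane $i$, and a track $x\circ y$ of lane $i$ for each track $x$ of $i$ and each track $y$ of another lane $j$, such that suitable coins achieve either of the following in any $W$ consecutive rounds.
\begin{enumerate}
\item[(a)] \emph{Start $i$:} the idle lane $i$ is put on $e_i$. Its first relay has no input.
\item[(b)] \emph{Let $i$ read $j$:} if the lanes are on $x$ and $y$, then lane $i$ is put on $x\circ y$. One relay of lane $i$ has both speakers as inputs.
\end{enumerate}
In all other respects the running lanes are continued. In (b) we may instead stop lane $j$ in the round in which it is read; we then say that $i$ \emph{drains} $j$.
\end{lemma}
\begin{proof}
For (b), fix $a\in x(0)$ and $a'\in y(0)$. Imagine a relay that enters lane $i$ in round $0$ and hears $a$ and $a'$. By Lemma~\ref{lem:track}(b), some choice of coins then leads to a track, which we name $x\circ y$. The periods of $x$, $y$ and $x\circ y$ are even and at most $2M$, so their least common multiple $P$ is at most $2M^3$.

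To perform the operation, wait for the first multiple of $P$ that is at least $4M^2$ rounds away. By Lemma~\ref{lem:track}(c) we can make the lanes say $a$ and $a'$ in that round. Now repeat the imagined coins. They produce the same symbols, and $x\circ y$ is invariant under shifts by $P$, so lane $i$ arrives on $x\circ y$. This takes at most $4M^2+2M^3+2M+1\le W$ rounds. For (a), define $e_i$ in the same way from a relay with no input, and wait for a multiple of its period.
\end{proof}

The adversary uses an \emph{intake} lane, an \emph{accumulator} lane, an \emph{output} lane, and $6B$ \emph{batches} of $4B$ storage lanes each. Multiples of $Q$ are \emph{report rounds}, and a \emph{cycle} consists of $Q$ rounds beginning with a report round.

At first a node $\ell$ is alone in the network. By termination and validity, we can choose its coins so that it elects itself. From the next report round on, the adversary obeys Algorithm~\ref{alg:adv}. A \emph{run} is a finite execution of this form that ends with a complete cycle.

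\begin{algorithm}[ht]
\caption{Rules obeyed by the adversary.}\label{alg:adv}
\begin{enumerate}
\item Node $\ell$ stays. At most one \emph{visitor} is present at a time. A visitor may enter in any round, but leaves only at the end of a report round.
\item In a report round, every speaker of a lane is adjacent to $\ell$ and to the visitor. A relay enters the intake lane with $\ell$ as its only input.
\item In a report round, a further relay, the \emph{courier}, enters with the visitor (if any) as its only input. In the next round it is adjacent to $\ell$ and to the visitor.
\item All other relays belong to lanes and have only speakers of lanes as inputs. Outside report rounds, every speaker of a lane is an input of some entering relay.
\item There are no other edges. Node $\ell$, the visitors and the couriers use three reserved ids.
\end{enumerate}
\end{algorithm}

\begin{obs}\label{obs:adm}
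These rules produce admissible sequences with at most $n$ nodes per round.
\end{obs}
\begin{proof}
We use $2(24B^2+3)+3\le n$ ids. Only $\ell$ and the visitors stay for $D+1$ rounds, so only they need to be reached. By rules 2 and 4, a relay of a lane reaches them within $Q$ rounds. Node $\ell$ reaches the visitor through the intake lane within $2Q\le D$ rounds. The visitor reaches $\ell$ through the next courier, and a courier reaches both in its second round.
\end{proof}

Let $X$ be the set of tracks of the intake lane. A run \emph{offers} $x\in X$ if suitable coins put the continued intake lane on $x$ within the first $W$ rounds of the next cycle. Every run offers at least one track. Whether it offers $x$ does not depend on what the other lanes do in that next cycle. To \emph{store} $x$ in an idle storage lane $j$, we start $j$ and let it drain the intake lane. This puts $j$ on $e_j\circ x$.

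Fix a batch. An \emph{assignment} $Y$ is a partial map from its lanes to $X$. Suppose that $Y(j)$ is stored in each lane $j$ of its domain. Start the accumulator and let it read these lanes in increasing order. By Lemma~\ref{lem:ops}, it ends on a track $F(Y)$ that depends only on $Y$. We say that $Y$ \emph{masks $x$ at lane $j$} if there are restrictions $S$ and $S'$ of $Y$, neither defined at $j$, with
\begin{equation}\label{eq:mask}
F\bigl(S\cup\{j\mapsto x\}\bigr)=F(S').
\end{equation}
The left side uses a fresh message $x$ from the leader, while the right side uses stored messages alone.

Given a nonempty set $U\subseteq X$, call $Y$ \emph{rich} if, at some lane of the batch, it masks more than $|U|/8$ elements of $U$. Otherwise call it \emph{poor}.

\begin{lemma}\label{lem:sample}
Less than a $2^{-4B}$ fraction of the assignments of elements of $U$ to all $4B$ lanes of a batch are poor.
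\end{lemma}
\begin{proof}
Call a lane $j$ in the domain of $Y$ \emph{exposed} if $Y$ does not mask $Y(j)$ at $j$. Restrictions of $Y$ to two different sets of exposed lanes have different values of $F$. Indeed, equal values would give~\eqref{eq:mask} for a lane lying in just one of the two sets. Since $F$ takes at most $2^B$ values, at most $B$ lanes are exposed.

Let $d_s$ be the maximum, over sets $J$ of $s$ lanes, of the probability that a uniformly random $Y\in U^J$ is poor. Fix $J$ and $j\in J$. If $Y$ is poor and $j$ is not exposed, then the restriction of $Y$ to $J\setminus\{j\}$ is poor and masks the independent element $Y(j)$ at $j$. This has probability at most $d_{s-1}/8$.

For $s\ge2B$, at least $s/2$ lanes of every $Y$ are not exposed. Summing over $j$ gives $(s/2)\,d_s\le s\,d_{s-1}/8$, that is, $d_s\le d_{s-1}/4$. Hence $d_{4B}\le4^{-(2B+1)}<2^{-4B}$.
\end{proof}

We cannot simply store a random assignment. The adversary obtains only the tracks that are offered, and $\ell$ hears the stored messages and may react to them. The exponential bound in Lemma~\ref{lem:sample} is strong enough to overcome this.

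Let $\rho$ be a run and $\Phi$ a set of storage lanes that hold stored tracks at its end. We call these lanes \emph{frozen}. A \emph{$\Phi$-extension} of $\rho$ is a run that extends $\rho$, possibly trivially, and continues the frozen lanes in every added round. Let $R(\rho,\Phi)$ be the set of tracks offered by $\Phi$-extensions of $\rho$. If $\rho'$ is a $\Phi$-extension of $\rho$ and $\Phi'\supseteq\Phi$, then
\begin{equation}\label{eq:mono}
R(\rho',\Phi')\subseteq R(\rho,\Phi).
\end{equation}
A track is \emph{covered} if the assignment held in the frozen lanes of some batch masks it at a lane of that batch that is not frozen.

\begin{lemma}\label{lem:prepare}
There are $\rho$ and $\Phi$ such that every track in $R(\rho,\Phi)$ is covered.
\end{lemma}
\begin{proof}
Begin with any run and $\Phi=\emptyset$, and process the batches one at a time. Once a batch has been processed, its set of frozen lanes never changes. Let $(\rho,\Phi)$ be the current pair, and let $U$ be the set of tracks in $R(\rho,\Phi)$ that no processed batch covers. If $U$ is empty, we are done. Otherwise we show that the next batch reduces $|U|$ by a factor of $7/8$.

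Consider the tree of ways to fill the lanes of this batch in order. Its root is $(\rho,\Phi)$. A vertex $(\rho',\Phi')$ with a lane left to fill has one child for each $y\in U\cap R(\rho',\Phi')$. To form the child, pass to a $\Phi'$-extension that offers $y$. In the next report round, stop all lanes other than the frozen ones and the intake lane. During that cycle, store $y$ in the next lane, and freeze this lane.

If some vertex has $|U\cap R(\rho',\Phi')|\le|U|/2$, we adopt it as the new pair. Otherwise every inner vertex has more than $|U|/2$ children, so the leaves realize more than a $2^{-4B}$ fraction of all assignments. By Lemma~\ref{lem:sample}, some leaf holds a rich assignment. It masks more than $|U|/8$ elements of $U$ at some lane $j$. We adopt this leaf and unfreeze $j$. Those elements are now covered, because~\eqref{eq:mask} does not use what was stored in $j$.

In both cases, \eqref{eq:mono} applied to the root shows that no track has been added to $U$. After $6B$ batches we have $|U|\le(7/8)^{6B}\,2^B<1$.
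\end{proof}

Fix $\rho$ and $\Phi$ as in Lemma~\ref{lem:prepare}. The adversary can now turn whatever $\ell$ says into one fixed track.

\begin{lemma}\label{lem:cycle}
There is a track $z$ of the output lane with the following property. Every $\Phi$-extension of $\rho$ can be prolonged by one cycle to a $\Phi$-extension in which, at the next report round,
\begin{enumerate}
\item[(a)] only the frozen lanes and the output lane have speakers, and the output lane is on $z$;
\item[(b)] these speakers say any prescribed symbols of their tracks.
\end{enumerate}
The coins of visitors and couriers, and the arrivals and departures allowed by rule 1, may be chosen arbitrarily.
\end{lemma}
\begin{proof}
Write $R(\rho,\Phi)=\{x_1,\dots,x_h\}$, where $h\le M$. For each $x_i$, fix a lane $j_i\notin\Phi$ and assignments $S_i,S_i'$ held in frozen lanes that satisfy~\eqref{eq:mask}. Let $w_i=F(S_i')$. Define $z$ as the track of the output lane after it is started and reads the accumulator on $w_1,\dots,w_h$ in turn.

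In the report round that opens the cycle, stop all lanes other than the frozen ones and the intake lane. Put the intake lane on an offered track. This track is $x_k$ for some $k$. Store it in lane $j_k$, and start the output lane.

For $i=1,\dots,h$, start the accumulator, bring it onto $w_i$, and let the output lane drain it. For $i\ne k$, the accumulator reads the lanes of $S_i'$. For $i=k$, it reads the lanes of $S_k\cup\{j_k\mapsto x_k\}$, draining $j_k$ when its turn comes. By~\eqref{eq:mask}, this also yields $w_k$. Thus (a) holds for every $k$.

Finally, use Lemma~\ref{lem:track}(c) to obtain (b). In total we need at most $M(4B+2)+5\le9BM$ blocks of $W$ rounds, which fit in the cycle. A lane is stopped only in a report round or when it is drained, so rule 4 holds.
\end{proof}

\begin{theorem}\label{thm:size}
If $n\ge60B^2$ and $D\ge90B\,2^{4B}$, then no Las Vegas algorithm solves Dynamic Leader Election with $B$-bit messages and no global clock.
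\end{theorem}
\begin{proof}
Prolong $\rho$ by one cycle as in Lemma~\ref{lem:cycle}, letting any visitor leave. Call the result $\rho_0$, and let $r_0$ be the next report round.

In the first execution, $\ell$ leaves at the end of $\rho_0$. The frozen lanes and the output lane are continued forever, and no other lane is used. Couriers keep arriving. A visitor $u$ enters in round $r_0+D+1$ and stays, with the edges given by rules 2 and 3. This graph sequence is admissible. Intervals $[r,r+D]$ throughout which $\ell$ or an earlier visitor is present lie within $\rho_0$, where Observation~\ref{obs:adm} applies. The relays reach $u$ as before.

The coins of $\rho_0$ have positive probability, and termination holds with probability $1$. So there is a finite execution $E_0$ on this sequence that extends $\rho_0$ and in which $u$ writes an id, say in round $r$. By validity, it is not the id of $\ell$. By Lemma~\ref{lem:track}(a), the frozen lanes stay on their tracks in $E_0$, and the output lane stays on $z$.

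The second execution $E_1$ also extends $\rho_0$, but $\ell$ stays. The visitor $u$ enters in the same round, and it and the couriers get the same coins as in $E_0$. In every cycle we apply Lemma~\ref{lem:cycle}, prescribing for each report round up to $r$ the symbols that the lanes said in $E_0$. Node $u$ hears only these symbols and the couriers, and a courier's symbols depend only on its coins and on $u$. By induction on the rounds, $u$ has the same view in both executions, so it writes the same id in round $r$.

The execution $E_1$ has positive probability on an admissible sequence. In it, $\ell$ is still a leader in round $r$, by stability. This contradicts agreement.
\end{proof}

The theorem does not depend on the reuse of ids. Suppose that ids come from an infinite set and never repeat. All that we use about a relay of a lane is which symbols it may say after hearing at most two symbols. Infinitely many ids agree in this respect, and the lanes can use these. Visitors and couriers get fresh ids, the same ones in $E_0$ and $E_1$.

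\section{Lower Bound on Termination Time}\label{sec:time}

We now allow a global clock. Short messages still have a cost, because a node must learn the id of its leader. We show that the work of learning one id cannot be shared among successive candidates.

Let $\A$ be a Las Vegas algorithm with $B\le\frac1{32}\log n$, let $D\ge2$, and let $n$ be large. Put
\[
m=\lfloor n^{1/8}\rfloor,\qquad t=\Bigl\lfloor\frac{\log n}{16}\Bigr\rfloor,\qquad \lambda=\Bigl\lfloor\frac{\log n}{16B}\Bigr\rfloor\ge2 .
\]
An \emph{epoch} consists of $\lambda D$ consecutive rounds. The adversary follows Algorithm~\ref{alg:hub}.

\begin{algorithm}[ht]
\caption{Oblivious adversary for the time bound.}\label{alg:hub}
\begin{enumerate}
\item Give $m$ \emph{ordinary} nodes distinct uniformly random ids $a_1,\dots,a_m\le n/2$.
\item Before each of the epochs $1,\dots,t$, remove each remaining ordinary node independently with probability $1/2$. Those that remain before epoch $1$ enter in round $1$.
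\item For each $i\ge1$, a new \emph{hub} is present in rounds $iD$ and $iD+1$ and is adjacent to all other nodes. Its id is drawn independently and uniformly from the integers in $(n/2,n]$. There are no other edges.
\end{enumerate}
\end{algorithm}

Every resulting sequence is admissible. An ordinary node leaves only at the end of a round $iD$, so it always reaches the next hub, which reaches all remaining nodes one round later.

All ordinary nodes hear the same symbols, namely those of the hubs. We call this sequence the \emph{transcript}. An epoch adds at most $2\lambda B\le\frac18\log n$ bits to it. For a transcript $\tau$ of $t$ epochs, let $\tau_j$ be the part before epoch $j$.

Fix an independent coin sequence for each id $a\le n/2$. The behavior of an ordinary node with id $a$ is then a function of the transcript. Let $X_a(\tau_j)$ be the set of ids other than $a$ that this node writes as its first value by the end of epoch $j+1$, under some continuation of $\tau_j$. Counting continuations gives $|X_a(\tau_j)|\le n^{1/4}$. Put $X(\tau_j)=\bigcup_{q\le m}X_{a_q}(\tau_j)$.

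\begin{lemma}\label{lem:few}
With probability $1-o(1)$ over $a_1,\dots,a_m$, for every transcript $\tau$, fewer than $2t$ of these ids lie in $\bigcup_{j\le t}X(\tau_j)$.
\end{lemma}
\begin{proof}
Fix $\tau$, and say that $a_q$ \emph{names} the ids in $\bigcup_{j\le t}X_{a_q}(\tau_j)$. If $2t$ of the chosen ids are named, then either $t$ are named by ids of smaller index, or $t$ are named by ids of larger index. Reveal the ids in the corresponding order. Each is named by an id already revealed with conditional probability at most $3mtn^{-3/4}$. So the event has probability at most
\[
2\binom mt\bigl(3mtn^{-3/4}\bigr)^t\le2\bigl(3tn^{-1/2}\bigr)^t .
\]
A union bound over the at most $n^{t/8}$ transcripts finishes the proof.
\end{proof}

\begin{theorem}\label{thm:time}
Let $n$ be sufficiently large, $D\ge2$ and $1\le B\le\frac1{32}\log n$. For every Las Vegas algorithm with $B$-bit messages, even with a global clock, there are an admissible sequence and a node that is present for $\Omega(D\log^2n/B)$ rounds and, with probability at least $\frac12n^{-1/4}$, has no leader in any of them.
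\end{theorem}
\begin{proof}
Consider a \emph{modified} experiment in which, before each epoch $j\le t$, the adversary also removes every ordinary node whose id is in $X(\tau_j)$. With probability $1-o(1)$, the following three events all hold in it.
\begin{enumerate}
\item[(i)] The conclusion of Lemma~\ref{lem:few} holds, so fewer than $2t$ removals are forced.
\item[(ii)] For each $j\le t$, no hub that enters in epoch $j$ or $j+1$ has its id in $X(\tau_j)$. These ids are independent of $X(\tau_j)$, so the failure probability is $O(t\lambda mn^{-3/4})$.
\item[(iii)] At least $2t+2$ ordinary nodes would survive all $t$ random removal steps. Their number is binomial with mean $m2^{-t}\ge\frac12n^{1/16}$.
\end{enumerate}
Fix all ids and all coins of the nodes so that (i) holds. The transcript is then a function of the removal schedule. A schedule that is possible in the modified experiment has at least $2^{-2t}$ times its probability there under Algorithm~\ref{alg:hub}, since each forced removal costs a factor of $1/2$. In particular, the execution satisfies agreement, validity and stability.

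Assume (i)--(iii). Suppose that, within $t$ epochs, the first value written by some ordinary node is an id other than its own. If this happens in epoch $1$, let $j=1$. Otherwise let it happen in epoch $j+1$. The id lies in $X(\tau_j)$. By validity, and since $\lambda\ge2$ and $D\ge2$, it belongs either to an ordinary node present in epoch $j$ or to a hub that entered in epoch $j$ or $j+1$. The forced removals exclude the first case, and (ii) excludes the second.

By (i) and (iii), two ordinary nodes survive all $t$ epochs. By stability and agreement, at most one of them elects itself. The other has no leader for $t\lambda D=\Omega(D\log^2n/B)$ rounds.

Under Algorithm~\ref{alg:hub}, such a node therefore exists with probability at least $\frac12\,2^{-2t}\ge\frac12n^{-1/8}$. This adversary is independent of the nodes' coins. Averaging over its sequences and over the $m$ ordinary nodes proves the theorem.
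\end{proof}

\section{Dynamic Leader Election with Short Messages}\label{sec:upper}

Fix $b\ge1$. Let $\Delta=D+1$ and $L=3+\bigl\lceil(\lceil2\log n\rceil+\lceil\log N\rceil)/b\bigr\rceil$. The algorithm divides time into \emph{slots} of $\Delta$ rounds and groups them into \emph{frames} of $L$ slots. It relies on two guarantees.
\begin{enumerate}
\item[(S1)] A node that stays becomes \emph{active} at the start of a frame, within $O(L\Delta)$ rounds of entering and at a time that depends only on $\G$. Nodes that are active in the same round agree on the boundaries of slots and frames.
\item[(S2)] In the first round of a slot, each active node submits a $b$-bit word. Each active node that is present throughout the slot learns the largest submitted word, the \emph{result} of the slot.
\end{enumerate}
With a global clock, $b$ bits provide both. The boundaries are read off the round number, and every node broadcasts the largest word it has seen in the current slot, or $0$ if it has seen none. Without a clock we use Algorithm~\ref{alg:slots}. Its alphabet has $1+4\Delta\cdot2^b$ symbols, so $b+\lceil\log\Delta\rceil+3$ bits suffice.

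\begin{algorithm}[ht]
\caption{Slots and frames without a global clock.}\label{alg:slots}
A node holds either nothing, as it does initially, or a counter modulo $2\Delta$ together with a marker bit and a word. In every round it does the following.
\begin{enumerate}
\item If it has a counter, it increments it. If it has none and was present in the preceding $\Delta$ rounds, it starts one at $0$.
\item If its counter is divisible by $\Delta$, a slot begins. It resets the marker and the word to its submissions, or to $0$ if it makes none.
\item It broadcasts what it holds. It keeps the most advanced of its own and the received counters, with the largest marker and the largest word that accompany this counter.
\end{enumerate}
A node is \emph{mature} after $2\Delta$ rounds, and then observes complete slots until it is \emph{aligned}. If a slot ends with marker $1$, it aligns by taking that slot as the first of a frame. If $L$ consecutive slots end with marker $0$, it aligns by taking the next slot as the first of a frame. It is active from the next frame that begins, and submits marker $1$ in the first slot of every frame.
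\end{algorithm}

\begin{lemma}\label{lem:slots}
Algorithm~\ref{alg:slots} is well defined and guarantees (S1) and (S2).
\end{lemma}
\begin{proof}
The \emph{origin} of a counter is the round in which it was started. Suppose that counters with origins $o$ and $o'\ge o+\Delta$ are held in the same round. The first was held by some node in round $o'-\Delta$. That node reaches the node that started $o'$ during $[o'-\Delta,o'-1]$, and every node on the way acquires some counter. So $o'$ would not have been started. Hence origins held in the same round differ by at most $D$. The residues modulo $2\Delta$ therefore determine which counter is most advanced, that is, has the earliest origin.

A node $v$ that enters in round $a$ holds a counter in round $a+\Delta$. Let $o$ be the earliest origin held by any node in that round. No earlier origin appears afterwards, so every node that hears this counter keeps it. By admissibility, $v$ holds it from round $a+2\Delta$ on. Thus a mature node holds the earliest origin present and never changes it, and mature nodes agree on the slots.

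At the start of such a slot, all holders of this counter reset their marker and word. During the slot, both maxima travel with the counter and reach every node that stays. This gives (S2), and the same statement for markers as observed by mature nodes.

We show by induction that aligned nodes agree on the frames. Nodes that align at the end of the same slot saw the same marker in it, so they choose the same boundaries. If that marker is $1$, they copy the boundaries of a node that was already aligned. Suppose instead that $v$ aligns after $L$ unmarked slots. Any present node that aligned earlier would have submitted or seen a marker in one of these slots. So no such node exists. Finally, a mature node becomes active within $2L+1$ slots, and no coins are used.
\end{proof}

In each frame the active nodes search for the largest \emph{key}, as shown in Algorithm~\ref{alg:frame}. Its owner may leave in the middle of the search, and the string found may then be nobody's key. The last slot guards against this. Each node also keeps a \emph{member} bit, initially $0$. Members take precedence over other candidates, and new members are admitted only when none is left. A stream of short-lived newcomers therefore cannot keep disrupting the election.

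\begin{algorithm}[ht]
\caption{One frame at an active node $v$.}\label{alg:frame}
\begin{enumerate}
\item Form a key of $L-1$ words. The first is $1$ if $v$ is a leader and $0$ otherwise. The second is its member bit. The rest encode a fresh random rank of $\lceil2\log n\rceil$ bits, followed by the id of $v$.
\item In slot $i\le L-1$, submit the $i$th word of the key if the previous words equal the previous results, and submit $0$ otherwise. Let $\sigma$ be the string of the $L-1$ results and $\id(\sigma)$ its id field.
\item In the first round of slot $L$, set $\lead_v\leftarrow\bot$ if $\lead_v\ne\id(\sigma)$. If the key equals $\sigma$, \emph{sign} the frame by setting $\lead_v\leftarrow\id(\sigma)$ and submitting $1$. Otherwise submit $0$.
\item In the round after slot $L$, before forming the next key, set $\lead_v\leftarrow\id(\sigma)$ if the result of slot $L$ is $1$, and $\lead_v\leftarrow\bot$ otherwise. If the first two words of $\sigma$ are $0$, become a member.
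\end{enumerate}
\end{algorithm}

Keys are distinct because they contain ids, so at most one node signs a frame. If the node with the lexicographically largest key is still present at the start of slot $L$, then $\sigma$ is its key and it signs.

\begin{lemma}\label{lem:safe}
Algorithm~\ref{alg:frame} always satisfies agreement, validity and stability.
\end{lemma}
\begin{proof}
Variables change only in steps 3 and 4. All nodes that are active in the frame perform these steps simultaneously and with the same $\sigma$, and all other nodes hold $\bot$. After either step, every variable is $\bot$ or $\id(\sigma)$. This gives agreement.

A node writes the id of another node only in step 4, in some round $r$. The signer has that id and was a leader in round $r-\Delta=r-D-1$. This gives validity.

By agreement, a leader is the only node whose key begins with $1$. As long as it is present, it therefore signs every frame, and neither step makes any node give up its id. This gives stability.
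\end{proof}

\begin{lemma}\label{lem:live}
Let $u$ be active and present during $\lceil2\log n\rceil+3+k$ consecutive frames and the following round. The probability that none of these frames is signed is at most $(3/4)^k$.
\end{lemma}
\begin{proof}
Condition on the execution up to the end of the first frame, and suppose that this frame is unsigned. As long as frames remain unsigned, there is no leader at the start of a frame. The first result is then $0$, and the second is $1$ exactly if a member is present at the start of slot $2$. So during this time the set of members evolves in a way that $\G$ determines, independently of the ranks.

Call a frame \emph{good} if it starts with at least one member, and at least half of those members are present at the start of the next frame. New members are admitted in at most one frame, because $u$ is a member from then on. Every other frame that is not good more than halves the number of members. This can happen at most $\log n+1$ times before the admission and $\log n$ times after it. Hence at least $k$ frames are good.

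In a good frame, the ranks are distinct with probability at least $1/2$. Given this, the largest key belongs to a uniformly random member, which stays and signs with probability at least $1/2$. Ranks are drawn afresh in each frame, and the bound follows.
\end{proof}

Every active node that stays acquires a leader at the end of a signed frame. Lemma~\ref{lem:live} thus gives termination with probability $1$. With $k=\lceil3\log n\rceil$, it gives termination within $O(\log n)$ frames with probability at least $1-1/n$. A frame lasts $L\Delta=O(D\lceil(\log n)/b\rceil)$ rounds. Together with Lemmas~\ref{lem:slots} and~\ref{lem:safe}, this proves our last theorem.

\begin{theorem}\label{thm:upper}
For every $b\ge1$ there is a Las Vegas algorithm for Dynamic Leader Election that terminates in $O(D\log n\lceil(\log n)/b\rceil)$ rounds with high probability. Its messages have $b$ bits with a global clock, and $b+\lceil\log(D+1)\rceil+3$ bits without one.
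\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{AF99} M.~Adler and F.~Fich. The complexity of end-to-end communication in memoryless networks. PODC 1999.
\bibitem{AKNR13} J.~Augustine, T.~Kulkarni, P.~Nakhe and P.~Robinson. Robust leader election in a fast-changing world. FOMC 2013. arXiv:1310.4908.
\bibitem{BDV26} T.~Blanc, G.~A. Di~Luna and G.~Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.
\bibitem{CMRZ19} A.~Casteigts, Y.~M\'etivier, J.~M. Robson and A.~Zemmari. Deterministic leader election takes $\Theta(D+\log n)$ bit rounds. \emph{Algorithmica} 81, 2019.
\bibitem{CP24} B.~Charron-Bost and L.~Penet de Monterno. Clock synchronization is almost impossible with bounded memory. arXiv:2411.10289, 2024.
\bibitem{CRW10} H.~C. Chung, P.~Robinson and J.~L. Welch. Regional consecutive leader election in mobile ad-hoc networks. DIALM-POMC 2010, 81--90.
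\bibitem{CRW11} H.~C. Chung, P.~Robinson and J.~L. Welch. Optimal regional consecutive leader election in mobile ad-hoc networks. FOMC 2011, 52--61.
\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{FKLMSY91} A.~Fiat, R.~Karp, M.~Luby, L.~McGeoch, D.~Sleator and N.~Young. Competitive paging algorithms. \emph{J. Algorithms} 12, 1991.
\bibitem{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{IL93} A.~Israeli and M.~Li. Bounded time-stamps. \emph{Distributed Computing} 6, 1993.
\bibitem{LMF88} N.~Lynch, Y.~Mansour and A.~Fekete. The data link layer: two impossibility results. PODC 1988.
\bibitem{PD24} G.~Parzych and J.~J. Daymude. Memory lower bounds and impossibility results for anonymous dynamic broadcast. DISC 2024. arXiv:2407.09714.
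\bibitem{PCM23} L.~Penet de Monterno, B.~Charron-Bost and S.~Merz. Synchronization modulo $P$ in dynamic networks. \emph{Theoret. Comput. Sci.} 942, 2023.
\bibitem{WZ89} D.-W. Wang and L.~Zuck. Tight bounds for the sequence transmission problem. PODC 1989.
\end{thebibliography}
\end{document}
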